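# The Price of a Fixed Signaling Rule in Single-bit Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

One randomized satisfaction bit per agent suffices to maximize welfare in any finite game. However, the known stateless schemes explore for a time exponential in $n/\Delta$, where $n$ is the number of agents and $\Delta$ is the welfare accuracy. We ask whether a better signaling rule can remove this cost, and we determine the minimax exploration length in games with $|A|$ joint actions. With the best *fixed* rule, it is $|A|^{\Theta(n/\Delta)}$, and the familiar exponential rule is asymptotically optimal up to a factor $1+o(1)$ in the exponent. With the best *annealing* of the exponential rule, it is $|A|^{\Theta(\sqrt{n/\Delta})}$. With unrestricted time-varying rules, it is $|A|^{\Theta(1)}$. If the maximizer is unique, the fixed-rule length is $\exp(\Theta(n^2/\Delta+\log|A|))$ for large action sets, and it is attained by decoding the counters 2-adically.

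**Keywords:** social welfare, single-bit communication, minimax lower bounds, multi-agent learning

## 1. Introduction

Agents that see only their own payoffs can still learn to maximize a common objective. Payoff-based dynamics achieve this asymptotically through internal moods, which are either kept private [4, 5] or announced by binary messages [6]. The SBC-PE algorithm of Kiremitci, Donmez and Sayin [1] dispenses with moods. Agents explore uniformly, an agent with utility $u$ broadcasts "content" with probability $\epsilon^{1-u}$, and each commits to the action most often endorsed by everyone. The same signal underlies the extensions to stochastic games [2] and dynamic networks [3].

These schemes have logarithmic regret bounds with very large constants. Without utility thresholds, the exploration length in [1] carries a factor of at least $|A|^{2(n-W^*)/\Delta_1}$, where $W^*$ is the optimal welfare and $\Delta_1$ is the welfare gap. The analyses in [2, 3] use a separation parameter of the same form. Agents that hold a joint action fixed while transmitting the digits of their utilities avoid this cost, but they give up the stateless design.

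We ask *how much of the cost is due to the particular function $\epsilon^{1-u}$*. A rule could be any function of the utility, possibly discontinuous and different for each agent, and agents could use all the bits they hear. We show that this freedom changes the exponent by at most a constant factor. What helps is varying the rule over time:

| Signaling rules | Minimax exploration length |
|---|---|
| arbitrary, fixed in time | $\lvert A\rvert^{\Theta(n/\Delta)}$ |
| $\epsilon^{1-u}$, with any adaptive schedule for $\epsilon$ | $\lvert A\rvert^{\Theta(\sqrt{n/\Delta})}$ |
| arbitrary, varying in time | $\lvert A\rvert^{\Theta(1)}$ |

To our knowledge, no lower bound was previously known for these schemes. Our upper bounds use only the unanimity of the bits and, unlike [1–3], allow several maximizers.

Several tools come from elsewhere. The lower bounds use two-point testing, Dirichlet's pigeonhole argument and moment matching [7]. Lemma 4 is a variant of equal-weight quadrature [11]. The square-root gain is the Chebyshev acceleration that separates the Lanczos and power methods [8]. The polynomial scheme combines Fourier sampling of a smoothed step [9], dithered square waves [10] and the method of conditional expectations [12]. The main new step is the construction of games in which the joint law of all $n$ bits conceals the optimum.

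Sections 2 and 3 give the model and the algorithm. Section 4 proves the bounds, Section 5 evaluates them in an example, and Section 6 discusses their scope.

## 2. Problem Formulation

There are $n\ge2$ agents, each with an action set $A_i$ of size $q\ge2$. Let $A=\prod_iA_i$. Agent $i$ has utility $u_i:A\to[0,1)$, with any welfare weight absorbed. Define

$$W(a)=\sum_i u_i(a),\qquad W^*=\max_aW(a),\qquad \rho=n/\Delta,$$

where $\Delta\in(0,1/2]$. A joint action is *$\Delta$-optimal* if $W(a)>W^*-\Delta$. This means exact optimality whenever the welfare gap is at least $\Delta$.

A *scheme* has deterministic commitment times $K_1,\dots,K_n$, and its *length* is $K=\max_iK_i$. Agent $i$ plays independent uniform actions through stage $K_i$, and a fixed action $\bar a_i$ afterwards. At each stage $t\le K$, every agent independently broadcasts

$$m_i^t\sim\mathrm{Bernoulli}\big(f_i^t(u_i(a^t))\big).$$

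The *rules* $f_i^t:[0,1)\to[0,1]$ are determined by $t$, public randomness and earlier bits. Signaling thus uses no private state. The choice of $\bar a_i$ may depend arbitrarily on the agent's own past actions and utilities, all past bits and the public randomness. We write $m^t=\prod_im_i^t$.

A scheme may depend on $(n,q,\Delta)$ but not on the game. It *succeeds* in a game if $\bar a$ is $\Delta$-optimal with probability at least $2/3$. We study the least length of a scheme that succeeds in every game, in three classes:

- $K_{\rm fix}$: $f_i^t=f_i$ for deterministic functions $f_1,\dots,f_n$. This class contains SBC-PE.
- $K_{\rm ann}$: $f_i^t(u)=\epsilon_{i,t}^{1-u}$, with $\epsilon_{i,t}\in(0,1]$ possibly chosen adaptively.
- $K_{\rm any}$: the rules are unrestricted.

A superscript, as in $K^\circ_{\rm fix}$, means that success is required only in games with a unique maximizer and gap at least $\Delta$, the setting of [1]. Logarithms are natural unless marked, and all implied constants are absolute.

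## 3. Algorithm

We weight each unanimous stage according to the rule in force at that stage. Put

$$Z=(2n+4)|A|,\qquad S=\{-\Delta/2,\,0,\,\Delta/2,\dots\}\cap(-\infty,n].$$

A *test of size $\Gamma$* consists of a public random variable $\omega$, rules $f_i^\omega$, and weights $\gamma_s(\omega)\in[-\Gamma,\Gamma]$ for $s\in S$. It must satisfy

$$\mathrm E\Big[\gamma_s(\omega)\prod_if_i^\omega(v_i)\Big]=\phi_s\Big(\sum_iv_i\Big)\quad\text{for all }v\in[0,1)^n,\tag{1}$$

where $\phi_s$ is nonnegative on $[0,n)$ and, on that interval,

$$\phi_s(w)\le1\ \text{ if }w\le s,\qquad \phi_s(w)\ge Z\ \text{ if }w\ge s+\Delta/2.\tag{2}$$

**Algorithm 1: Weighted unanimity counting**

*Require:* a test and a phase length $K_0$. At every stage a fresh $\omega^t$ is drawn, uncommitted agents play uniformly, and agent $i$ signals with $f_i^{\omega^t}$. Sums run over the current phase.

1. *Phase 0.* Every agent computes $c(s)=K_0^{-1}\sum_t\gamma_s(\omega^t)m^t$ for $s\in S$. Let $\hat s$ be the largest $s$ with $c(s)\ge2n+3$, or $\min S$ if there is none.
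2. *Phase $i=1,\dots,n$.* For each $b\in A_i$, agent $i$ computes
$$c_i(b)=\frac q{K_0}\sum_t\gamma_{\hat s}(\omega^t)\,m^t\,\mathbb I_{\{a_i^t=b\}}.$$
At the end of the phase it commits to $\bar a_i\in\arg\max_b c_i(b)$.

We use two tests. Below, $T_d$ denotes the Chebyshev polynomial of degree $d$.

**Exponential test.** Let $D=\lceil\sqrt\rho\log_2(2Z)\rceil$ and write $T_D(y)^2=\sum_{k=0}^{2D}p_ky^k$. Draw $\omega=k$ uniformly from $\{0,\dots,2D\}$, and set

$$f_i^\omega(u)=(e^{-k/n})^{1-u},\qquad\gamma_s(\omega)=(2D+1)\,p_k\,e^{k(1-s/n)}.$$

**Periodic test.** Let $\psi$ be the continuous $4n$-periodic function that equals $1$ on $[\Delta/2,2n]$, equals $0$ on $[2n+\Delta/2,4n]$, and is linear in between. Write $\psi(x)=\sum_{k\in\mathbb Z}\psi_ke^{\mathrm i\pi kx/(2n)}$ and $\Lambda=\sum_k|\psi_k|$. Draw $k$ with probability $|\psi_k|/\Lambda$, and draw independent uniform phases $\alpha_1,\dots,\alpha_n\in[0,2\pi)$. With $\omega=(k,\alpha)$, set

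$$f_i^\omega(u)=\mathbb I_{\{\cos(\pi ku/(2n)-\alpha_i)>0\}},\qquad
\gamma_s(\omega)=Z\Lambda\pi^n\,\mathrm{Re}\Big[\frac{\psi_k}{|\psi_k|}e^{\mathrm i(\sum_j\alpha_j-\pi ks/(2n))}\Big].$$

## 4. Results

The matching bounds hold unless the accuracy is extremely fine relative to the size of the game. We invoke the following assumption only where stated.

**Assumption 1.** *$\rho\le|A|^{1/8}$.*

Since $\rho\ge4$, it implies $|A|\ge4^8$.

### 4.1. Time-varying rules

**Lemma 1.** *Take a test of size $\Gamma$, let $\beta\in(0,1)$, and set $K_0=\lceil2q^2\Gamma^2\log(2(|S|+nq)/\beta)\rceil$. Then Algorithm 1 has length $(n+1)K_0$, and its output is $\Delta$-optimal with probability at least $1-\beta$.*

*Proof.* Given the earlier phases, each of the $|S|+nq$ counters averages $K_0$ independent variables in $[-q\Gamma,q\Gamma]$. By Hoeffding's inequality and a union bound, all counters are within $1$ of their conditional means with probability at least $1-\beta$. Assume this event.

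Let $s_*$ be the largest element of $S$ not exceeding $W^*-\Delta/2$. By (1) and (2), the mean of $c(s_*)$ is at least $Z/|A|=2n+4$. Hence $\hat s\ge s_*>W^*-\Delta$.

Let $\Phi_i$ be the average of $\phi_{\hat s}(W(a))$ over all $a$ with $a_j=\bar a_j$ for $j\le i$. The choice of $\hat s$ gives $\Phi_0\ge2n+2$. The means of the counters $c_i(b)$ average to $\Phi_{i-1}$ over $b$, and the mean for $b=\bar a_i$ is $\Phi_i$. Therefore $\Phi_i\ge\Phi_{i-1}-2$. It follows that $\phi_{\hat s}(W(\bar a))=\Phi_n\ge2$, and (2) gives $W(\bar a)>\hat s$. $\square$

**Proposition 1.** *We have $K_{\rm ann}\le|A|^{O(\sqrt\rho)}$. With the periodic test, Algorithm 1 attains failure probability $\beta$ with length $O(|A|^7\log^2\!\rho\,\log(\rho/\beta))$.*

*Proof.* The exponential test satisfies (1) with $\phi_s(w)=T_D(e^{(w-s)/n})^2$, which is at most $1$ for $w\le s$. For $w\ge s+\Delta/2$, the argument $y=e^{(w-s)/n}$ satisfies $y^2-1\ge1/\rho$. Thus

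$$T_D(y)\ge\tfrac12(1+\rho^{-1/2})^D\ge\tfrac12\,2^{D/\sqrt\rho}\ge Z.$$

The Chebyshev recurrence gives $\sum_k|p_k|\le9^D$. We may therefore take $\Gamma=(2D+1)(3e^2)^{2D}=|A|^{O(\sqrt\rho)}$ in Lemma 1.

For the periodic test, we use the identity

$$\mathrm E\big[\mathbb I_{\{\cos(\vartheta-\alpha)>0\}}e^{\mathrm i\alpha}\big]=e^{\mathrm i\vartheta}/\pi\quad\text{for uniform }\alpha.$$

Averaging over the phases and then over $k$ gives (1) with $\phi_s(w)=Z\psi(w-s)$. This satisfies (2), since $w-s\in[-n,n+\Delta/2]$.

The function $\psi$ is a square wave averaged over a window of length $\Delta/2$. Hence $\psi_0=1/2$, and $|\psi_k|\le(\pi|k|)^{-1}\min\{1,3\rho/|k|\}$ for $k\ne0$. Summing gives $\Lambda\le3+\log\rho$. Now apply Lemma 1 with $\Gamma=Z\Lambda\pi^n$, using $|S|\le2\rho+2$, $q^2\le|A|$ and $\pi^{2n}\le|A|^{3.31}$. $\square$

*Remark 1.* The constraints $u_i>\lambda_i$ of [1] are enforced by multiplying each rule by $\mathbb I_{\{u>\lambda_i\}}$. This replaces $\phi_s(W(a))$ by zero at infeasible $a$. The proof of Lemma 1 then applies to the feasible optimum, provided one exists.

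### 4.2. Games that the bits cannot distinguish

Label the agents so that agent 1 commits first, and let $R\subseteq\{2,\dots,n\}$. For $v\in[0,1)^R$, write $|v|=\sum_jv_j$, and let $[v]$ be the unit mass at $v$. For a finitely supported signed measure $\mu$, let $\|\mu\|$ be the sum of its absolute masses. Given rules $(f_j)$, define

$$F\mu=\sum_v\mu(v)\bigotimes_{j\in R}\mathrm{Bernoulli}(f_j(v_j)).$$

The map $F$ is linear, satisfies $\|F\mu\|\le\|\mu\|$, and preserves products over disjoint sets of agents.

Call $\mu$ *$\sigma$-peaked* if it has integer masses summing to zero and an atom $v^*$ of positive mass such that every other atom has $|v|\le|v^*|-\sigma$. The peak is *simple* if $\mu(v^*)=1$.

**Lemma 2.** *Let $\mu$ be $\Delta$-peaked with $\|\mu\|\le2q^{n-1}$. Suppose that $\|F\mu\|\le\eta$ for every rule profile a scheme can use. If the scheme succeeds in every game, then $K\ge|A|/(3\eta)$. If the peak is simple, it suffices that the scheme succeed in games with a unique maximizer and gap at least $\Delta$.*

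*Proof.* The positive and negative parts of $\mu$ are multisets of the same size, at most $q^{n-1}$. Pad both with zero vectors to obtain lists $P$ and $Q$ indexed by $a_{-1}$.

For two distinct actions $b=1,2$ of agent 1, define a game $G_b$ as follows. Agents outside $R$ always receive $0$. Agents in $R$ receive $P(a_{-1})$ if $a_1=b$, and $Q(a_{-1})$ otherwise.

Since $\mu$ has a negative atom, $|v^*|\ge\Delta$. The $\Delta$-optimal joint actions of $G_b$ are therefore exactly those carrying $v^*$, and they all have $a_1=b$. If the peak is simple, there is only one.

Through stage $K_1$, all agents explore, and the observations of agent 1 determine the rules. Given the same past, its next observations in $G_1$ and $G_2$ have total variation distance

$$\frac12\cdot\frac2q\cdot\frac{\|F\mu\|}{q^{n-1}}\le\frac{\eta}{|A|}.$$

Coupling stage by stage bounds the distance between its two histories by $K_1\eta/|A|$. Success in both games requires the probabilities of $\{\bar a_1=1\}$ to differ by at least $1/3$. $\square$

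Taking $\mu=[1/2]-[0]$ for a single agent gives, under Assumption 1,

$$K^\circ_{\rm any}\ge|A|/6\ge|A|^{1/2}.\tag{3}$$

For stronger bounds we must control all $2^r$ probabilities of a bit vector, where $r=|R|$. The following measure reduces them to one number. For $x\in(0,1)$, put

$$\kappa_x=\bigotimes_{j\in R}([x]-[0]),\qquad g(x)=\prod_{j\in R}\big(f_j(x)-f_j(0)\big).$$

Then $\kappa_x$ has total mass zero and norm $2^r$. Moreover, $F\kappa_x=g(x)\bigotimes_{j\in R}([1]-[0])$. Consequently,

$$\Big\|F\sum_\ell k_\ell\kappa_{x_\ell}\Big\|=2^r\Big|\sum_\ell k_\ell\, g(x_\ell)\Big|.\tag{4}$$

### 4.3. Fixed rules

**Lemma 3.** *Fix the rules, a set $R$ of $r\ge1$ agents, $\sigma\in(0,1/2]$ and an integer $H\ge1$. Let $L=\lceil r(1-\sigma)/\sigma\rceil$, so that $r/(2\sigma)\le L\le r/\sigma$. There is a $\sigma$-peaked $\mu$ with*

$$\|\mu\|\le2^rHL,\qquad\|F\mu\|\le\frac{2^rHL}{(H+1)^L-1}.$$

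*If $H=1$, its peak is simple.*

*Proof.* Let $x_\ell=\sigma+\ell\sigma/r<1$ for $0\le\ell<L$. The $(H+1)^L$ sums $\sum_\ell k_\ell g(x_\ell)$ with $k\in\{0,\dots,H\}^L$ lie in an interval of length $HL$. Two of them differ by at most $HL/((H+1)^L-1)$.

Let $k$ be the difference of the two coefficient vectors, signed so that its last nonzero entry $k_p$ is positive. Put $\mu=\sum_\ell k_\ell\kappa_{x_\ell}$. The two bounds follow from $|k_\ell|\le H$ and (4).

The atom $(x_p,\dots,x_p)$ has mass $k_p$. Every other atom has coordinates at most $x_p$, and either has a zero coordinate or equals $(x_\ell,\dots,x_\ell)$ with $\ell<p$. In both cases its sum is at most $rx_p-\sigma$. $\square$

**Proposition 2.** *For $1\le r\le n-1$ and $L=\lceil r(1-\Delta)/\Delta\rceil$,*

$$3K_{\rm fix}+1\ge\Big(\frac{q^{n-1}}{2^{r-1}L}\Big)^L,\qquad K_{\rm fix}\le\lceil2(6|A|)^\rho\rceil.$$

*Proof.* Let $H=\lfloor q^{n-1}/(2^{r-1}L)\rfloor$. The lower bound is trivial if $H=0$. Otherwise $2^rHL\le2q^{n-1}\le|A|$, and Lemmas 2 and 3 give $3K\ge(H+1)^L-1$.

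For the upper bound, use the rule $\epsilon^{1-u}$ with $\epsilon=(6|A|)^{-1/\Delta}$. At the end of exploration, each agent commits to its action from the first unanimous stage. A stage is unanimous with probability at least $\epsilon^n=(6|A|)^{-\rho}$, so the probability that none occurs is at most $e^{-2}<1/6$. As in [1, Remark 1], the joint action at the first such stage has law proportional to $\epsilon^{-W(a)}$. It fails to be $\Delta$-optimal with probability at most $|A|\epsilon^\Delta=1/6$. $\square$

SBC-PE uses only the product $m^t$. For that feedback, a stronger bound holds for a wider class of schemes.

**Proposition 3.** *Suppose that agents hear only $m^t$. Allow each agent any fixed exploration distribution and any fixed rule $f_i(a_i,u_i)$. Every scheme that succeeds in all games satisfies*

$$3K+1\ge\big(\lfloor q^{n-1}/L\rfloor+1\big)^L,\qquad L=\lceil(n-1)/\Delta\rceil-1.$$

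*Proof.* We may assume $H=\lfloor q^{n-1}/L\rfloor\ge1$. Choose disjoint lists, numbered $1,\dots,L$, of $H$ profiles $a_{-1}$ each. For $k\in\{0,\dots,H\}^L$, let $X_k$ equal $\ell\Delta/(n-1)$ on the first $k_\ell$ profiles of list $\ell$, and zero elsewhere.

Let $\theta(X)\in[0,1]$ be the probability that agents $2,\dots,n$ all send $1$ when each has utility $X(a_{-1})$. There are $k\ne k'$ with

$$|\theta(X_k)-\theta(X_{k'})|\le\eta:=\frac1{(H+1)^L-1}.$$

Reset both functions to zero wherever they agree. This preserves the difference, because $\theta$ is a sum over profiles. Each positive level now occurs in at most one of the functions, and some level does occur. Their maximal welfares therefore differ by at least $\Delta$.

Use the better function as $P$ and the other as $Q$ in the proof of Lemma 2. The laws of $(a_1^t,m_1^t,m^t)$ in the two games are within distance $\eta$, so $K\eta\ge1/3$. $\square$

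### 4.4. Annealed rules

We now need one pair of games that defeats every value of $\epsilon$. We obtain it by matching moments with integer masses.

**Lemma 4.** *For every integer $d\ge1$ and every $\tau>0$, there is an integer-valued measure $\nu$ that annihilates all polynomials of degree at most $d$, has mass $1$ at $1+\tau$, and has all other atoms in $[-1,1]$. It satisfies $\|\nu\|\le22d^2e^{d\sqrt{2\tau}}$.*

*Proof.* Let $M=\lceil4d\,T_d(1+\tau)\rceil$ and $b_m=-T_m(1+\tau)/M$ for $1\le m\le d$. Then $|b_m|\le1/(4d)$. Expand

$$\exp\Big(-2\sum_{m=1}^d\frac{b_mz^m}m\Big)=\sum_{k\ge0}p_kz^k.\tag{5}$$

Here $p_0=1$ and $\sum_{k\ge1}|p_k|\le e^{1/2}-1<1$. Hence $Q=\sum_{k=0}^dp_kT_{d+1-k}$ has the sign of $T_{d+1}$ at each of the $d+2$ points of $[-1,1]$ where $|T_{d+1}|=1$. So $Q$ has $d+1$ distinct roots $\cos\vartheta_j\in(-1,1)$. Comparing roots and constant terms gives

$$\sum_{k=0}^dp_k(z^k+z^{2d+2-k})=2z^{d+1}Q\Big(\frac{z+z^{-1}}2\Big)=\prod_j(1-ze^{\mathrm i\vartheta_j})(1-ze^{-\mathrm i\vartheta_j}).$$

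The left side agrees with (5) through order $d$. Taking logarithms yields $\sum_jT_m(\cos\vartheta_j)=b_m$ for $1\le m\le d$.

Let $h=1+M(d+1)$, and let $y_1,\dots,y_h$ be the roots of $T_h$. They satisfy $\sum_lT_m(y_l)=0$ for $1\le m<2h$. Thus

$$\nu=[1+\tau]+M\sum_j[\cos\vartheta_j]-\sum_l[y_l]$$

annihilates $T_0,\dots,T_d$. Finally, $\|\nu\|\le2h\le22d^2T_d(1+\tau)$ and $T_d(1+\tau)\le e^{d\sqrt{2\tau}}$. $\square$

**Proposition 4.** *Under Assumption 1, $K^\circ_{\rm ann}\ge|A|^{\Omega(\sqrt\rho)}$.*

*Proof.* By (3), we may assume that $\rho$ exceeds a large absolute constant. Take

$$r=\lfloor n/2\rfloor,\qquad\tau=\frac{4\Delta}r\in\Big[\frac8\rho,\frac{12}\rho\Big],\qquad d=\Big\lfloor\frac{\log|A|}{8\sqrt{2\tau}}\Big\rfloor.$$

Then $\tau\le1/2$ and $\sqrt\rho\log|A|/40-1\le d\le\sqrt\rho\log|A|/32$. Since $\log|A|\le3|A|^{1/8}$, Lemma 4 gives a measure $\nu$ with

$$\|\nu\|\le\tfrac{22}{1024}\,\rho\,(\log|A|)^2\,|A|^{1/8}\le|A|^{1/2}.$$

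On a set $R$ of $r$ agents, put $\mu=\sum_y\nu(y)\kappa_{(2+y)/4}$. Its top atom has mass $1$, with all coordinates equal to $3/4+\Delta/r$. Every other atom has a zero coordinate or has all coordinates at most $3/4$. So $\mu$ is $\Delta$-peaked with a simple peak. Also $\|\mu\|\le2^r|A|^{1/2}\le2q^{n-1}$.

For any parameters $\epsilon_j\in(0,1]$, the function

$$G(y)=g\Big(\frac{2+y}4\Big)=\prod_{j\in R}\big(\epsilon_j^{(2-y)/4}-\epsilon_j\big)$$

is entire and bounded by $2^r$ on the complex disk $|y|\le2$. By Cauchy's estimates, its Taylor polynomial of degree $d$ approximates it within $3\cdot2^r(3/4)^d$ on $|y|\le3/2$. Since $\nu$ annihilates that polynomial, (4) gives

$$\|F\mu\|\le3\cdot4^r\|\nu\|(3/4)^d\le3|A|^{3/2}(3/4)^d.$$

Lemma 2 yields $K\ge(4/3)^d/(9|A|^{1/2})=|A|^{\Omega(\sqrt\rho)}$. $\square$

### 4.5. Minimax exploration lengths

**Theorem 1 (Main Result).** *Under Assumption 1,*

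$$K_{\rm fix}=|A|^{\Theta(n/\Delta)},\qquad K_{\rm ann}=|A|^{\Theta(\sqrt{n/\Delta})},\qquad K_{\rm any}=|A|^{\Theta(1)}.$$

*Moreover, $K_{\rm fix}=|A|^{(1+o(1))n/\Delta}$ as $n,q,1/\Delta\to\infty$ with $\log\rho=o(\log|A|)$. If agents hear only $m^t$, this last formula holds without requiring $q\to\infty$.*

*Proof.* Propositions 1 and 2 give all the upper bounds. Proposition 4 and (3) give the lower bounds on $K_{\rm ann}$ and $K_{\rm any}$.

For $K_{\rm fix}$, take $r=\lfloor n/2\rfloor$ in Proposition 2. Then $\rho/6\le L\le\rho$, and the base of the power is at least $|A|^{1/2}/\rho\ge|A|^{3/8}$. Hence $3K_{\rm fix}+1\ge|A|^{\rho/16}$. Since $4\le|A|^{\rho/32}$, this gives $K_{\rm fix}\ge|A|^{\rho/32}$.

For the sharp exponent, take $r=n-1$. Then $L=(1-o(1))\rho$, and the base is at least $(q/2)^{n-1}/\rho=|A|^{1-o(1)}$.

If agents hear only $m^t$, use Proposition 3 instead. Its base is at least $q^{n-1}/\rho=|A|^{1-o(1)}$ for every $q$. The matching scheme of Proposition 2 uses only $m^t$. $\square$

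The games in Proposition 2 can have many maximizers. The next theorem shows that uniqueness can lower the fixed-rule exponent, although the length remains exponential in $1/\Delta$.

**Theorem 2 (Unique Maximizer).** *Under Assumption 1, $K^\circ_{\rm ann}=|A|^{\Theta(\sqrt\rho)}$ and $K^\circ_{\rm any}=|A|^{\Theta(1)}$. For absolute constants $c,C>0$,*

$$c\Big(\log|A|+\frac{n^2}\Delta\min\Big\{1,\frac{\log q}{\log\rho}\Big\}\Big)\le\log K^\circ_{\rm fix}\le C\Big(\log|A|+\frac{n^2}\Delta\Big).$$

*In particular, the two bounds have the same order when $q\ge\rho$.*

*Proof.* The first two claims follow from Propositions 1 and 4 and from (3).

*Upper bound.* Let $D=\lceil\rho\rceil$ and use the rule $f(u)=(2/3)^{D-\lfloor Du\rfloor}$. Put $V(a)=\sum_i\lfloor Du_i(a)\rfloor$. For the maximizer $a^*$ and any $a\ne a^*$,

$$V(a^*)>DW^*-n\ge DW(a)\ge V(a).$$

For each agent $i$ and action $b$, consider the integer

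$$I_i(b)=|A|\,3^{nD}\,\mathrm P(a_i^t=b,\ m^t=1)=\sum_{a:\,a_i=b}2^{nD-V(a)}\,3^{V(a)}.$$

The term of $a^*$ contains strictly fewer factors of $2$ than any other term. Hence $a_i^*$ is the unique $b$ that minimizes the 2-adic valuation of $I_i(b)$.

Each agent estimates its integers from the empirical frequencies and rounds. By Hoeffding's inequality, $K=\lceil2|A|^29^{nD}\log(6nq)\rceil$ stages recover all $nq$ integers with probability at least $2/3$.

*Lower bound.* We combine many small gaps into one large gap while multiplying the errors. Let $B=2h-1$ be the largest odd integer not exceeding

$$B_0=\min\Big\{\frac n2,\ \frac{\log|A|}{2\log(2\rho)}\Big\}.$$

Assumption 1 gives $B_0\ge1$, so $B\ge B_0/3$. Choose $B$ disjoint blocks of $r=\lfloor n/(2B)\rfloor$ agents, excluding agent 1.

Apply Lemma 3 to each block with $H=1$ and $\sigma=\Delta/h$. Since $n/8\le rh\le n$, we have $\rho/16\le L\le\rho$. With $E=2^rL$, we obtain $\sigma$-peaked measures $\mu_b$, with simple peaks $v_b$, such that

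$$\|\mu_b\|\le E,\qquad\|F\mu_b\|\le E/(2^L-1).$$

Let $\nu_b=[v_b]-\mu_b$. Then $\|\nu_b\|\le E$, and every atom of $\nu_b$ has sum at most $|v_b|-\sigma$. For $I\subseteq\{1,\dots,B\}$, put $\Pi_I=\bigotimes_{b\in I}\mu_b\otimes\bigotimes_{b\notin I}\nu_b$. With $v^*=(v_1,\dots,v_B)$, define

$$\mu=\sum_{|I|\ge h}\Pi_I=[v^*]-\sum_{|I|<h}\Pi_I.$$

The first expression shows that $\mu$ has total mass zero. In the second, each $\Pi_I$ has at least $h$ factors $\nu_b$, so its atoms have sum at most $|v^*|-\Delta$. Thus $\mu$ is $\Delta$-peaked with a simple peak.

The first expression also gives

$$\|\mu\|\le(2E)^B,\qquad\|F\mu\|\le(2E)^B(2^L-1)^{-h}.$$

By the choice of $B$,

$$(2E)^B\le2^{n/2}(2\rho)^B\le2^{n/2}|A|^{1/2}\le2q^{n-1}\le|A|.$$

Lemma 2 now yields $3K\ge(2^L-1)^h$. If $\rho\ge32$, then $L\ge2$, and so $\log(3K)\ge hL/2\ge B\rho/64$. Together with (3), this proves the claim. If $\rho<32$, then $n^2/\Delta=O(\log|A|)$ and (3) alone suffices. $\square$

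*Remark 2 (Regret).* Let $R_T=TW^*-\sum_{t\le T}W(a^t)$. In the games of Lemma 2, agent 1 errs with probability at least $1/3$, averaged over the two games, at every stage up to $|A|/(3\eta)$. Hence every fixed-rule scheme has worst-case expected regret at least $\Delta T/3$ for horizons up to the lower bound of Theorem 2. A constant exponential in $1/\Delta$, as in [1], is therefore unavoidable for fixed rules under Assumption 1. In contrast, the periodic test with $\beta=1/T$ gives

$$\mathrm E[R_T]\le nK+n=O\big(n|A|^7\log^2\!\rho\,\log(\rho T)\big)$$

in every game with gap at least $\Delta$, with or without ties.

## 5. Numerical Example

Consider the game size simulated in [1], namely $n=10$ and $q=2$, and take $\Delta=0.1$. Propositions 1 and 3 do not need Assumption 1, so both apply.

In Proposition 3, $L=89$ and $\lfloor512/89\rfloor=5$. Every fixed-rule scheme with unanimity feedback that succeeds in all such games therefore needs

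$$K\ge(6^{89}-1)/3>10^{68}.$$

For the periodic test, $Z=24576$ and $\Lambda<7.61$, so $\Gamma<1.76\cdot10^{10}$. Lemma 1 with $\beta=1/3$ gives $K<2\cdot10^{23}$. These are evaluations of worst-case bounds, and neither length is practical. They show that the separation is already large for ten agents.

## 6. Discussion & Conclusion

The exponential content signal is essentially the best fixed signal for arbitrary games. Annealing it reduces the exponent to its square root, and no schedule improves that order. Signals that oscillate in the utility make the length polynomial.

*Remark 3.* Polynomial length requires many different rules. Suppose that a scheme switches among $J$ rule profiles, even adaptively. The sums in Lemma 3 then lie in a $J$-dimensional box of side $HL$. Cut each side into $\lceil(H+1)^{L/J}\rceil-1$ equal parts, so that two sums share a cell. Under Assumption 1, the proofs of Proposition 2 and Theorem 1 then give $3K+1\ge|A|^{\rho/(16J)}$. Thus $K=|A|^{O(1)}$ forces $J=\Omega(n/\Delta)$.

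Our lower bounds are worst-case statements. They use an agent whose utility is constant, and they do not describe randomly drawn games. Three questions remain open: the constant in the annealed exponent, the factor $\log\rho$ in Theorem 2 for small action sets, and whether action-dependent fixed rules help when agents hear every bit.

## References

[1] S. T. Kiremitci, A. S. Donmez and M. O. Sayin, "Achieving Pareto optimality in games via single-bit feedback," arXiv:2509.25921, 2025.

[2] S. T. Kiremitci, A. S. Donmez and M. O. Sayin, "Decentralized optimal equilibrium learning in stochastic games via single-bit feedback," arXiv:2602.12830, 2026.

[3] S. T. Kiremitci and M. O. Sayin, "Decentralized optimal equilibrium learning over dynamic networks," arXiv:2609.17601, 2026.

[4] J. R. Marden, H. P. Young and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM J. Control Optim.*, 2014.

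[5] B. S. R. Pradelski and H. P. Young, "Learning efficient Nash equilibria in distributed systems," *Games Econ. Behav.*, 2012.

[6] A. Menon and J. S. Baras, "A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization," *Proc. IEEE CDC*, 2013.

[7] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[8] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, 1992.

[9] L. Lin and Y. Tong, "Heisenberg-limited ground-state energy estimation for early fault-tolerant quantum computers," *PRX Quantum*, 2022.

[10] V. Schellekens and L. Jacques, "Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines," arXiv:2004.06560, 2020.

[11] S. Gilboa and R. Peled, "Chebyshev-type quadratures for doubling weights," *Constr. Approx.*, 2017.

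[12] P. Erdős and J. L. Selfridge, "On a combinatorial game," *J. Combin. Theory Ser. A*, 1973.
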